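# SHARP CONDITIONS FOR WHOLE-SEQUENCE CONVERGENCE OF AN INEXACT LEVENBERG-MARQUARDT METHOD WITH A DERIVATIVE-FREE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Levenberg-Marquardt method of Tang, Zhou, Alcantara and Chen for complementarity problems has two tolerances: a summable sequence $\eta_k$ in the line search and a sequence $\theta_k$ in the linear solves. We ask which tolerances force every run with an accumulation point to converge, for all real analytic data. Suppose that the tolerances are nonincreasing, the regularization exponent satisfies $\beta<2$, the descent test is scaled by the regularization parameter, and the NCP function $\phi_{p,q}$ has $q\ge3$ and $p=2$ or $p\ge3$. Then the necessary and sufficient condition is $\sum_k\min\{\sqrt{\eta_k},\theta_k\}<\infty$. Convergent runs can have infinite length, so the proof rests on a Łojasiewicz-type theorem that does not bound the length of the iterates. With the original unscaled test, even exact solves can circle forever on a polynomial system in the plane. If the accumulation point is a solution, we prove convergence for $p,q\ge2$ and $\beta<2$ with either test, without an error bound or any extra condition on the tolerances.

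2020 *Mathematics Subject Classification.* 90C33, 65K05, 90C26.

*Key words and phrases.* Nonlinear complementarity problem, Levenberg-Marquardt method, nonmonotone line search, Łojasiewicz inequality.

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a pair $z=(x,y)$ with

$$x\ge0,\quad y\ge0,\quad y=F(x),\quad x^Ty=0. \tag{1.1}$$

Tang, Zhou, Alcantara and Chen [18] introduced the NCP functions

$$\phi_{p,q}(a,b)=\|(a,b)\|_p^q-\operatorname{sgn}(a+b)|a+b|^q$$

and rewrote (1.1) as the smooth system

$$H_{p,q}(z):=\big(F(x)-y,\ \phi_{p,q}(x_1,y_1),\dots,\phi_{p,q}(x_n,y_n)\big)=0. \tag{1.2}$$

They solve (1.2) by a Levenberg-Marquardt (LM) method with regularization parameter $\alpha\|H_{p,q}\|^\beta$ and two relaxations. The linear systems are solved only up to a tolerance $\theta_k$. The step size comes from the derivative-free rule of Li and Fukushima [12], which lets the residual grow by a factor $1+\eta_k$, where $\sum\eta_k<\infty$.

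By [18, Theorem 4.5], the whole sequence converges if it has an isolated accumulation point. Other convergence results for LM iterates assume a Lipschitzian or Hölderian error bound [2, 7]. In this paper, we ask which pairs of tolerances guarantee convergence when $F$ is only assumed to be real analytic.

For monotone descent methods, the Łojasiewicz inequality gives convergence by showing that the sequence has finite length [1, 4, 9]. Max-type nonmonotone rules are treated in [14]. For an additive error $\eta_k$ in the descent inequality and step sizes bounded away from zero, the closest results we know are those of Sun et al. [17] and Qiu et al. [15]. They require

$$\sum_k\Big(\sum_{j\ge k}\eta_j\Big)^{\varsigma}<\infty\quad\text{for some }\varsigma\in(0,1).$$

For $\eta_k=k^{-a}$ this means $a>2$, whereas the line search permits every $a>1$. A better length estimate cannot close this gap. We show that whenever $\eta_k$ is nonincreasing and $\sum\sqrt{\eta_k}=\infty$, the method has convergent runs of infinite length.

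Our main result (Theorem 6.4) identifies the exact condition as

$$\sum_{k}\min\{\sqrt{\eta_k},\theta_k\}<\infty. \tag{1.3}$$

It is proved for nonincreasing tolerances, $\beta<2$, $q\ge3$ and $p\in\{2\}\cup[3,\infty)$, with the descent test of [18] scaled by the regularization parameter. For $\beta=2$, the condition becomes $\sum\theta_k<\infty$. Thus, with exact solves, the original requirement $\sum\eta_k<\infty$ is enough.

For general systems the scaling of the test cannot be omitted. The unscaled test can make the method alternate between LM and gradient steps and wind around a circle forever (Theorem 6.5). For $\beta<2$, none of these failures occurs at a solution: if $p,q\ge2$, a run that accumulates at a solution converges to it with either test (Theorem 5.3).

The main tool, Theorem 4.3, concerns general smooth minimization. We correct each iterate by one Newton step in the directions of nonzero curvature. For exact directions, the corrected points satisfy a descent inequality with error $\eta_k^2$ in place of $\eta_k$. Separating a fast oscillation from a second-order drift is familiar from studies of gradient descent at the edge of stability [3, 6]. Lai and Song [11] also follow projected iterates, to prove convergence of subgradient methods with step sizes of order $1/k$. Here the step sizes do not vanish, and the stationary points need not form a manifold or be minimizers.

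Section 2 collects properties of $H_{p,q}$, and Section 3 states the method. Section 4 proves the general theorem, and Section 5 treats the LM method. Counterexamples and the sharp conditions are in Section 6, followed by conclusions in Section 7.

We write $\|\cdot\|$ for the Euclidean norm and $\|d\|_A^2=d^TAd$. A function is $C^{j,1}$ if its derivatives of order $j$ are locally Lipschitz. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, do not depend on the iteration index and remain valid when a neighbourhood is shrunk.

## 2. Properties of the function $H_{p,q}$

Call $H:\mathbb R^N\to\mathbb R^N$ *tame* if it is $C^{1,1}$ and its restriction to each closed ball is definable in a polynomially bounded o-minimal structure [8]. Real analytic maps are tame. We write $J=H'$, $\psi=\frac12\|H\|^2$ and $g=\nabla\psi=J^TH$.

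We use the following standard facts about such structures [8, 10, 13].

- A definable family of nonempty sets has a definable selection.
- A definable function of $t>0$ is $C^1$ for small $t$ and has a limit in $[-\infty,\infty]$ as $t\downarrow0$. If this limit is zero, the function is $O(t^r)$ for some $r>0$.
- A definable $C^1$ function $f$ satisfies the *Łojasiewicz inequality* at each point $z^*$: for some $\kappa\in[\frac12,1)$,

$$|f(z)-f(z^*)|^\kappa\le C\|\nabla f(z)\|\quad\text{for all $z$ near }z^*. \tag{2.1}$$

**Proposition 2.1.** *Let $F$ be real analytic and $p,q\ge2$. Then $H_{p,q}$ is tame. If also $p\in\{2\}\cup[3,\infty)$, then $H_{p,q}$ is $C^{2,1}$ near every point with $x_i+y_i\ne0$ for all $i$, and it is $C^{2,1}$ everywhere when $q\ge3$.*

*Proof.* Restricted analytic functions and all real power functions are definable in one polynomially bounded o-minimal structure [13]. This gives definability.

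Let $j=1$, or let $j=2$ and $p\in\{2\}\cup[3,\infty)$. Then $|t|^p$ is $C^{j,1}$, so $\|(a,b)\|_p^q$ is $C^{j,1}$ away from the origin. The function $\operatorname{sgn}(t)|t|^q$ is analytic for $t\ne0$. Both functions are positively homogeneous of degree $q$. If $q\ge j+1$, their derivatives of order $j$ are homogeneous of degree at least one, so both are $C^{j,1}$ at the origin as well. $\square$

The next result replaces the error bound in our analysis. Its proof is a curve argument of the kind used in [5, 10].

**Proposition 2.2.** *Let $H$ be tame and $H(z^*)=0$. For every sufficiently small $\xi>0$ and every $z$ near $z^*$, there is a vector $v$ with*

$$\|v\|\le C\|H(z)\|^{\xi},\qquad \|H(z)-J(z)v\|\le C\|H(z)\|^{1+\xi}. \tag{2.2}$$

*In particular, near $z^*$,*

$$\|g(z)\|\ge c\|H(z)\|^{2-\xi}. \tag{2.3}$$

*Proof.* Fix a closed ball $U$ centred at $z^*$. We may assume that $H\not\equiv0$ on $U$. Where $H\ne0$, the function

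$$m(z)=\min_v\Big\{\frac{\|H(z)-J(z)v\|^2}{\|H(z)\|^2}+\|v\|^2\Big\}$$

is continuous and definable. For small $t>0$, choose definably a maximizer $z(t)$ of $m$ on the nonempty compact set $\{z\in U:\|H(z)\|=t\}$. Write $H(z(t))=t\,e(t)$.

Since $z(t)$ and $e(t)$ are bounded, the limits of $tz'(t)$ and $te'(t)$ must be zero. Differentiating $H(z(t))=t\,e(t)$ shows that $v=tz'(t)$ satisfies $H-Jv=-t^2e'(t)$. Hence

$$m(z(t))\le\|te'(t)\|^2+\|tz'(t)\|^2\to0.$$

Therefore $m(z(t))=O(t^{2\xi})$ for all small $\xi>0$, which is (2.2). Near $z^*$ we then have $g^Tv=H^TJv\ge\frac12\|H\|^2$, and (2.3) follows. $\square$

## 3. The inexact Levenberg-Marquardt method

We state the method for a tame map $H$. Put

$$A(z)=J(z)^TJ(z)+\alpha\|H(z)\|^\beta I,$$

and abbreviate $h_k=\|H(z^k)\|$, $g_k=g(z^k)$, $\mu_k=\alpha h_k^\beta$ and $\Delta_k=z^{k+1}-z^k$.

**Algorithm 3.1.**

**Step 0.** Fix $\rho,\tau,\gamma,\delta,\sigma\in(0,1)$, $\alpha>0$, $\beta\in(0,2]$, a summable sequence $\eta_k>0$, a bounded sequence $\theta_k\ge0$, and a point $z^0$. Let $k=0$.

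**Step 1.** Stop if $g_k=0$.

**Step 2.** Compute $d_k$ with

$$A(z^k)d_k=-g_k+r_k,\qquad\|r_k\|\le\min\{\rho\|g_k\|,\ \theta_k\psi(z^k)\}. \tag{3.1}$$

Take $\lambda_k=1$ and skip Step 3 if

$$\|H(z^k+d_k)\|\le\tau h_k. \tag{3.2}$$

**Step 3.** Replace $d_k$ by $-g_k$ unless

$$g_k^Td_k\le-\gamma_k\|d_k\|^2. \tag{3.3}$$

Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\|H(z^k+\lambda d_k)\|\le(1+\eta_k)h_k-\sigma\|\lambda d_k\|^2. \tag{3.4}$$

**Step 4.** Put $z^{k+1}=z^k+\lambda_kd_k$, increase $k$, and return to Step 1.

We consider two versions of (3.3). The *fixed test* $\gamma_k=\gamma$ gives the method of [18]. The *scaled test* is $\gamma_k=\gamma\min\{1,\mu_k\}$.

A *run* is any infinite sequence that the algorithm can generate. A *gradient step* is one in which $d_k$ was replaced by $-g_k$, and all other steps are *LM steps*. Define

$$b_k=(1+\eta_k)h_k-h_{k+1},\qquad \tilde h_k=h_k\prod_{j\ge k}(1+\eta_j).$$

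**Lemma 3.2.** (i) *If (3.2) holds, then $b_k\ge(1-\tau)h_k$. Otherwise $b_k\ge\sigma\|\Delta_k\|^2$. Moreover,*

$$h_k\le\tilde h_k\le Ch_k,\qquad 0\le b_k\le\tilde h_k-\tilde h_{k+1}.$$

*Hence $h_k$ converges and $\sum b_k<\infty$.*

(ii) *Let $U$ be compact and $c_0>0$. The step sizes $\lambda_k$ are bounded away from zero over all $k$ with $z^k\in U$ and $g_k^Td_k\le-c_0\|d_k\|^2$.*

*Proof.* Part (i) follows from (3.2), (3.4) and the identity $\tilde h_k-\tilde h_{k+1}=b_k\prod_{j>k}(1+\eta_j)$.

In (ii) the directions are bounded, and $g$ is Lipschitz on bounded sets. For all $\lambda$ below a fixed constant we therefore have $\psi(z^k+\lambda d_k)\le\psi(z^k)-\frac12c_0\lambda\|d_k\|^2$. This gives

$$\|H(z^k+\lambda d_k)\|\le h_k-\frac{c_0\lambda\|d_k\|^2}{2h_k},$$

which implies (3.4) once $2\sigma\lambda\max_U\|H\|\le c_0$. $\square$

## 4. Convergence without finite length

In this section $\{z^k\}$ is an arbitrary sequence and $\Delta_k=z^{k+1}-z^k$.

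**Lemma 4.1.** *Let $\kappa\in[\frac12,1)$, $L>0$ and $\epsilon\ge0$. Suppose that real numbers $V_k,a_k$ satisfy*

$$V_{k+1}\le V_k-a_k^2+\epsilon^2,\qquad|V_k|^\kappa\le La_k,\qquad 0\le a_k\le L\qquad(s\le k<t).$$

*Then, with $C$ depending only on $\kappa$ and $L$,*

$$\sum_{k=s}^{t-1}a_k\le C\big(|V_s|^{1-\kappa}+|V_t|^{1-\kappa}+(t-s)\epsilon\big).$$

*Proof.* By passing to a limit, we may assume $\epsilon>0$. The function $\Phi(v)=\int_0^v(|u|^\kappa+\epsilon)^{-1}du$ is increasing and $\epsilon^{-1}$-Lipschitz, and $|\Phi(v)|\le|v|^{1-\kappa}/(1-\kappa)$. Since $2\kappa\ge1$, we have $|u|^\kappa\le La_k+a_k^{2\kappa}\le C_1a_k$ on $[V_k-a_k^2,V_k]$. Thus

$$\Phi(V_k)-\Phi(V_{k+1})\ge\frac{a_k^2}{C_1a_k+\epsilon}-\epsilon\ge\frac{a_k}{C_1}-\Big(1+\frac1{C_1^2}\Big)\epsilon.$$

Summing over $k$ proves the lemma. $\square$

**Lemma 4.2.** *Let $U$ be a closed ball centred at an accumulation point $z^*$. Suppose that $\Delta_k\to0$ along the indices with $z^k\in U$. Suppose also that $\|z^t-z^s\|\le\omega_s$ whenever $s$ is large and $z^s,\dots,z^t\in U$, where $\omega_s\to0$. Then $z^k\to z^*$.*

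*Proof.* Let $3\varepsilon>0$ be less than the radius of $U$. Choose a large $s$ such that $\|z^s-z^*\|<\varepsilon$, $\omega_s<\varepsilon$, and every step from $U$ with index at least $s$ is shorter than $\varepsilon$. By induction, $z^t\in U$ and $\|z^t-z^*\|<2\varepsilon$ for all $t\ge s$. $\square$

We also need a spectral splitting. Let $T(z)$ be a symmetric matrix that is Lipschitz near $z^*$. Let $\Pi(z)$ be the orthogonal spectral projector for the group of eigenvalues that tend to zero as $z\to z^*$. By the Riesz integral formula, $\Pi$ is Lipschitz near $z^*$, and so is $Q=(T+\Pi)^{-1}(I-\Pi)$. The matrices $T,\Pi,Q$ commute, and

$$QT=I-\Pi,\qquad\|T(z)\Pi(z)\|\to0\quad\text{as }z\to z^*. \tag{4.1}$$

**Theorem 4.3.** *Let $z^*$ be an accumulation point of $\{z^k\}$, and let $\sum\|\Delta_k\|^2<\infty$. Let $f$ be $C^{1,1}$ near $z^*$ and satisfy (2.1). Let $\eta_k\ge0$ be nonincreasing and summable. Suppose that, for all large $k$ with $z^k$ near $z^*$,*

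$$f(z^{k+1})\le f(z^k)-c\|\Delta_k\|^2+C\eta_k, \tag{4.2}$$

$$c\|\nabla f(z^k)\|\le\|\Delta_k\|\le C\|\nabla f(z^k)\|. \tag{4.3}$$

*Then $z^k\to z^*$ in each of the following cases.*

(i) $\sum\sqrt{\eta_k}<\infty$.

(ii) *The function $f$ is $C^{2,1}$ near $z^*$, and for the same indices $k$,*

$$\|\Delta_k+\lambda_kB(z^k)\nabla f(z^k)\|\le C\theta_k,\qquad c\le\lambda_k\le C. \tag{4.4}$$

*Here $B(z)$ is symmetric, positive definite and Lipschitz near $z^*$, and $\theta_k\ge0$ is nonincreasing and satisfies (1.3).*

Case (i) is a finite-length statement in the spirit of [15, 17]. The essential case is (ii).

*Proof.* Assume $f(z^*)=0$, and write $g_k=\nabla f(z^k)$ and $\nu=(1-\kappa)/\kappa\in(0,1]$. By (4.3), $\nabla f(z^*)=0$. Let $U$ be a small closed ball centred at $z^*$. Suppose that $s$ is large and $z^s,\dots,z^t\in U$.

**Part 1: a direct estimate.** Apply Lemma 4.1 with $V_k=f(z^k)$, $a_k=c\|g_k\|$ and $\epsilon=C\sqrt{\eta_s}$. By (2.1) and (4.3),

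$$\|z^t-z^s\|\le C\big(\|g_s\|^\nu+\|g_t\|^\nu+(t-s)\sqrt{\eta_s}\big). \tag{4.5}$$

In Parts 2 and 3 we assume (ii) and show that $\sqrt{\eta_s}$ can be replaced by $\eta_s+\theta_s$.

**Part 2: corrected iterates.** Put $G=B^{1/2}$ and $T=G\,\nabla^2f\,G$, and let $\Pi,Q$ be as in (4.1). With all matrices evaluated at $z^k$, define

$$w^k=z^k-GQGg_k,\qquad v_k=\Pi Gg_k,\qquad W_k=f(w^k),\qquad e_k=\|g_k\|^2+\theta_k.$$

Both $w^k-z^k$ and $\Delta_k$ are $O(\|g_k\|)$, and the maps $GQG$ and $\nabla^2f$ are Lipschitz. Taylor's formula and (4.1) give

$$\nabla f(w^k)=g_k-G^{-1}TQGg_k+O(\|g_k\|^2)=G^{-1}v_k+O(\|g_k\|^2). \tag{4.6}$$

In the same way, using (4.4),

$$w^{k+1}-w^k=G(I-QT)G^{-1}\Delta_k+O(\|g_k\|^2)=-\lambda_kGv_k+O(e_k). \tag{4.7}$$

On the segment $[w^k,w^{k+1}]$ the Hessian differs from $\nabla^2f(z^k)$ by $O(\|g_k\|)$. Also $|v_k^TTv_k|\le\|T\Pi\|\|v_k\|^2$. Hence

$$W_{k+1}-W_k=-\lambda_k\|v_k\|^2+O\big((\|T\Pi\|+\|g_k\|)\|v_k\|^2+e_k\|v_k\|+e_k^2\big).$$

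For small $U$, Young's inequality yields

$$-C(\|v_k\|^2+e_k^2)\le W_{k+1}-W_k\le-c\|v_k\|^2+C(\|g_k\|^4+\theta_k^2). \tag{4.8}$$

**Part 3: absorbing the term $\|g_k\|^4$.** Let $D_k=f(z^k)-W_k$. Since $\|w^k-z^k\|\le C\|g_k\|$ and $\|g_{k+1}\|\le C\|g_k\|$,

$$|D_k|+|D_{k+1}|\le C\|g_k\|^2. \tag{4.9}$$

By (4.2), (4.3) and the lower bound in (4.8), for small $U$,

$$D_{k+1}-D_k\le-c_1\|g_k\|^2+C_1(\|v_k\|^2+\eta_k+\theta_k^2). \tag{4.10}$$

The function $\chi(u)=u|u|$ satisfies $\chi(u)-\chi(u')\ge\frac12(u-u')^2$ for $u\ge u'$. We claim that

$$\chi(D_{k+1})-\chi(D_k)\le-\tfrac18c_1^2\|g_k\|^4+C(\|v_k\|^4+\eta_k^2+\theta_k^4). \tag{4.11}$$

If the last term in (4.10) is at most $\frac12c_1\|g_k\|^2$, then $D_k-D_{k+1}\ge\frac12c_1\|g_k\|^2$, and (4.11) follows from the inequality for $\chi$. Otherwise $\|g_k\|^4\le C(\|v_k\|^4+\eta_k^2+\theta_k^4)$, and (4.11) follows from (4.9).

Set $V_k=W_k+K\chi(D_k)$. Fix $K$ so large that the negative term in (4.11) dominates the term $C\|g_k\|^4$ in (4.8). Then shrink $U$ so that $KC\|v_k\|^4$ is absorbed by $-c\|v_k\|^2$. Since $\theta_k$ is bounded, we obtain

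$$V_{k+1}\le V_k-c\big(\|v_k\|+\|g_k\|^2\big)^2+C(\eta_k+\theta_k)^2 .$$

By (2.1) at $w^k$, together with (4.6), (4.9) and $4\kappa\ge2$,

$$|V_k|^\kappa\le C(\|v_k\|+\|g_k\|^2)\le C\|g_k\|.$$

Lemma 4.1 now bounds $\sum_{k=s}^{t-1}(\|v_k\|+\|g_k\|^2)$. Combining this bound with (4.7) and $\|w^k-z^k\|\le C\|g_k\|$, we get

$$\|z^t-z^s\|\le C\big(\|g_s\|^\nu+\|g_t\|^\nu+(t-s)(\eta_s+\theta_s)\big). \tag{4.12}$$

**Part 4: dyadic summation.** Put $\epsilon_k=\sqrt{\eta_k}$ in case (i), and $\epsilon_k=\eta_k+\min\{\sqrt{\eta_k},\theta_k\}$ in case (ii). This sequence is nonincreasing and summable, so $\sum_j2^j\epsilon_{2^j}<\infty$. By (4.3), (4.5) and (4.12),

$$\|z^t-z^s\|\le C\big(\|\Delta_s\|^\nu+\|\Delta_t\|^\nu+(t-s)\epsilon_s\big). \tag{4.13}$$

Since $\sum\|\Delta_k\|^2<\infty$, there are indices $t_j\in[2^j,2^{j+1})$ with $\|\Delta_{t_j}\|^2\le C2^{-j}$. Cut $[s,t]$ at these indices and apply (4.13) to each piece. This gives

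$$\|z^t-z^s\|\le C\sup_{k\ge s}\|\Delta_k\|^\nu+C\sum_{j:\,2^{j+2}>s}\big(2^{-j\nu/2}+2^j\epsilon_{2^j}\big).$$

The right side tends to zero as $s\to\infty$, and Lemma 4.2 applies. $\square$

The theorem covers the gradient method with the relaxed Armijo rule of [16].

**Corollary 4.4.** *Let $f:\mathbb R^N\to\mathbb R$ be real analytic, let $\sigma,\delta\in(0,1)$, and let $\eta_k\ge0$ be nonincreasing and summable. Let $z^{k+1}=z^k-\lambda_k\nabla f(z^k)$, where $\lambda_k$ is the largest element of $\{1,\delta,\delta^2,\dots\}$ with*

$$f(z^{k+1})\le f(z^k)-\sigma\lambda_k\|\nabla f(z^k)\|^2+\eta_k .$$

*Then either $\|z^k\|\to\infty$, or $z^k$ converges to a stationary point.*

*Proof.* Suppose there is an accumulation point. The sequence $f(z^k)+\sum_{j\ge k}\eta_j$ decreases by at least $\sigma\|\Delta_k\|^2$ at step $k$ and has a convergent subsequence. Hence $\sum\|\Delta_k\|^2<\infty$. The step sizes are bounded away from zero on compact sets. Theorem 4.3(ii) therefore applies with $B=I$ and $\theta_k=0$. $\square$

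## 5. Global convergence of the whole sequence

Throughout this section, $H$ is tame and $z^*$ is an accumulation point of a run of Algorithm 3.1. By Lemma 3.2, $h_k\to\|H(z^*)\|$.

**Theorem 5.1.** *Suppose that $H(z^*)\ne0$ and that $\eta_k$ is nonincreasing. Then $z^k\to z^*$ in each of the following cases.*

(i) *$\sum\sqrt{\eta_k}<\infty$, and either test is used.*

(ii) *The scaled test is used, $\psi$ is $C^{2,1}$ near $z^*$, $\theta_k$ is nonincreasing, and (1.3) holds.*

*Proof.* We check the hypotheses of Theorem 4.3 for $f=\psi$. By Lemma 3.2(i), the test (3.2) holds only finitely often, and $\sum\|\Delta_k\|^2<\infty$. Multiplying $h_{k+1}-h_k\le\eta_kh_k-\sigma\|\Delta_k\|^2$ by $\frac12(h_{k+1}+h_k)$ gives (4.2).

Near $z^*$, the matrix $A$ is Lipschitz and positive definite, and $\gamma_k\ge c$. Lemma 3.2(ii) gives $\lambda_k\ge c$. A solution $d$ of (3.1) satisfies

$$(1-\rho)\|g_k\|\le\|A(z^k)d\|\le(1+\rho)\|g_k\|.$$

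Hence (4.3) holds for both kinds of step. This proves (i).

For (ii), take $B=A^{-1}$. In an LM step, $\Delta_k+\lambda_kBg_k=\lambda_kBr_k=O(\theta_k)$. If instead the solution $d$ of (3.1) fails the scaled test, then

$$-\gamma\mu_k\|d\|^2<g_k^Td\le-\mu_k\|d\|^2+\|r_k\|\|d\|.$$

It follows that $d$, $g_k$ and $\Delta_k$ are all $O(\theta_k)$. Thus (4.4) holds in both cases. $\square$

At a solution, (3.4) does not give (4.2), because the factor $h_{k+1}+h_k$ tends to zero. The matrix $A$ may also degenerate. We therefore treat the two kinds of step separately. Put

$$\pi_k=g_k^TA(z^k)^{-1}g_k\le h_k^2 .$$

**Lemma 5.2.** *Suppose that $H(z^*)=0$, and that $\beta<2$ or $\sum\theta_k<\infty$. Let $U$ be a small closed ball centred at $z^*$. Let $\mathcal L$ be the set of sufficiently large indices of LM steps with $z^k\in U$. Then $\sum_{k\in\mathcal L}\|\Delta_k\|<\infty$, and*

$$\|d_k\|_{A(z^k)}^2\le C\pi_k,\qquad\lambda_k\pi_k\le Ch_kb_k\qquad(k\in\mathcal L). \tag{5.1}$$

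*Proof.* We omit the index $k$ where possible. Take $\xi\le\frac12$ in Proposition 2.2, with $2\xi\le2-\beta$ if $\beta<2$. For the vector $v$ in (2.2), the Cauchy-Schwarz inequality gives

$$\pi\ge\frac{(g^Tv)^2}{v^TAv}\ge\frac{ch^4}{h^2+\mu h^{2\xi}}.$$

Thus $\pi\mu\ge ch^{4-2\xi}$ if $\beta<2$, and $\pi\ge ch^2$ if $\beta=2$. In both cases, for large $k$,

$$\|A^{-1}r\|_A^2\le\frac{\theta_k^2h^4}{4\mu}\le\frac\pi4 .$$

Hence $\|d\|_A\le\frac32\sqrt\pi$, which is the first inequality in (5.1).

If $\beta<2$, it follows that $\|d\|\le\frac32\pi/\sqrt{\pi\mu}\le C\pi h^{\xi-2}$. If $\beta=2$, then $A^{-1}g$ minimizes $\|H-Jv\|^2+\alpha h^2\|v\|^2$ over $v$. So (2.2) gives $\|A^{-1}g\|\le Ch^\xi\le C\pi h^{\xi-2}$, while $\|A^{-1}r\|\le C\theta_k$. Therefore

$$\|d\|\le C(\pi h^{\xi-2}+\zeta_k), \tag{5.2}$$

where $\zeta_k=0$ if $\beta<2$ and $\zeta_k=\theta_k$ if $\beta=2$. In particular, $d_k\to0$ along $\mathcal L$.

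Next, $2g^Td+\|d\|_A^2=\|A^{-1}r\|_A^2-\pi\le-\frac34\pi$. Since $\lambda\le1$, we get $\|H+J\Delta\|^2\le h^2-\frac34\lambda\pi$, and so

$$h_{k+1}\le h-\frac{3\lambda\pi}{8h}+C\|\Delta\|^2 .$$

If the line search is used, then $\|\Delta\|^2\le b/\sigma$, and hence $\lambda\pi\le Chb$. If (3.2) holds, then $\pi\le h^2\le hb/(1-\tau)$. This proves (5.1).

Finally, (5.1) and (5.2) give $\|\Delta_k\|\le C(b_kh_k^{\xi-1}+\zeta_k)$. By Lemma 3.2(i),

$$\sum_kb_kh_k^{\xi-1}\le C\sum_k(\tilde h_k-\tilde h_{k+1})\tilde h_k^{\xi-1}\le C\int_0^{\tilde h_0}t^{\xi-1}dt<\infty.\qquad\square$$

**Theorem 5.3.** *Suppose that $H(z^*)=0$, and that $\beta<2$ or $\sum\theta_k<\infty$. Then $z^k\to z^*$ with either test. The tolerances need not be monotone.*

*Proof.* Keep $U$, $\mathcal L$ and $\xi$ from Lemma 5.2 and its proof. Steps from $U$ tend to zero, by that lemma and because $\|g_k\|\le Ch_k$ on $U$. Apply (4.1) to $T=J^TJ$, and define

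$$w^k=z^k-Qg_k,\qquad v_k=\Pi g_k,\qquad u_k=w^{k+1}-w^k,\qquad W_k=\psi(w^k)\le Ch_k^2 .$$

Let $k$ be large with $z^k\in U$. We again omit the index $k$. For small $\Delta$,

$$g(z+\Delta)=g+T\Delta+O(h\|\Delta\|+\|\Delta\|^2).$$

Applying this to the actual step and to $-Qg$, and writing $E=h\|\Delta\|+\|\Delta\|^2$, we obtain

$$u=\Pi\Delta+O(E),\qquad g(w)=v+O(h\|g\|). \tag{5.3}$$

Also $H(w+u)=H(w)+J(w)u+O(\|u\|^2)$, with $H(w)=O(h)$ and $J(w)=J+O(h)$. Hence

$$W_{k+1}-W_k\le g(w)^Tu+\|Ju\|^2+C(h+\|u\|^2)\|u\|^2. \tag{5.4}$$

**Case 1: a gradient step.** Here $\lambda\ge c$, so $\|g\|^2\le Cb$. Moreover $u=-\lambda v+O(h\|g\|)$ and $\|Jv\|^2\le\|T\Pi\|\|v\|^2$. For small $U$, (5.3) and (5.4) give

$$W_{k+1}-W_k\le-c\|v\|^2+Ch^2b,\qquad\|u\|\le\|v\|+Ch^2. \tag{5.5}$$

**Case 2: an LM step.** By (5.3), $\|u\|\le C\|\Delta\|$. We claim that

$$W_{k+1}-W_k\le C(hb+h^2\|\Delta\|). \tag{5.6}$$

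If (3.2) holds, then $W_{k+1}\le Ch^2\le Chb$. Otherwise $\|\Delta\|^2\le b/\sigma\le Ch$, so $E\le Ch$, and (5.3) and (5.4) give

$$W_{k+1}-W_k\le v^T\Delta+2\|J\Pi\Delta\|^2+ChE .$$

Since $\Pi$ commutes with $A$, we have $|v^T\Delta|\le\sqrt\pi\,\|\Delta\|_A$ and $\|J\Pi\Delta\|\le\|\Delta\|_A$. Now (5.1) gives (5.6).

Suppose that $s$ is large and $z^s,\dots,z^t\in U$. For $\ell=2^{-j}$, let $I_\ell$ be the set of $k\in[s,t)$ with $\ell/2<\tilde h_k\le\ell$. Let $\mathcal G_\ell\subset I_\ell$ consist of the gradient steps. By Lemma 3.2(i), $I_\ell$ is an interval of integers, $c\ell\le h_k\le\ell$ on $I_\ell$, and $\sum_{I_\ell}b_k\le\ell$. Summing (5.5) and (5.6) over $I_\ell$, and using $W_k\ge0$ and Lemma 5.2, we find

$$\sum_{k\in\mathcal G_\ell}\|v_k\|^2\le C\ell^2. \tag{5.7}$$

Fix $c_0>0$ so small that $\|g_k\|\le c_0h_k$ implies $\|H(w^k)\|\ge h_k/2$. For such $k\in\mathcal G_\ell$, inequality (2.3) at $w^k$ and (5.3) give $\|v_k\|\ge c\ell^{2-\xi}$. Hence $\|u_k\|\le C\ell^{\xi-2}\|v_k\|^2$. By (5.7), these indices contribute at most $C\ell^\xi$ to $\sum\|u_k\|$.

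Each remaining $k\in\mathcal G_\ell$ has $b_k\ge c\|g_k\|^2\ge c\ell^2$, so there are at most $C/\ell$ of them. By (5.5), (5.7) and the Cauchy-Schwarz inequality, they contribute at most $C\sqrt\ell$.

Summing over $\ell$ and using $\|w^k-z^k\|\le Ch_k$, we obtain

$$\|z^t-z^s\|\le C\tilde h_s^{\,\xi}+C\sum_{k\in\mathcal L,\ k\ge s}\|\Delta_k\| .$$

The right side tends to zero as $s\to\infty$, and Lemma 4.2 applies. $\square$

The experiments in [18] use $\beta=1$ and $\eta_k=0.85^k$. With these parameters, Theorems 5.1(i) and 5.3 remove the isolatedness assumption from [18, Theorem 4.5] for all analytic $F$ and $p,q\ge2$.

## 6. Counterexamples and sharp conditions

When the unit step is unstable, the line search sustains an oscillation of size $\sqrt{\eta_k}$.

**Lemma 6.1.** *Consider a bounded run with $\inf h_k>0$. Suppose there is a bounded sequence $s_k\ne0$ such that $|s_{k+1}|\ge c_0|s_k|$ for all $k$, where $0<c_0<1$, and $|s_{k+1}|\ge2|s_k|$ whenever $\lambda_k=1$. Let $\mathcal K=\{k:\lambda_k<1\}$. Then $\inf\lambda_k>0$ and*

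$$\min\{\|g_k\|,\|\Delta_k\|\}\ge c\sqrt{\eta_k}\qquad(k\in\mathcal K).$$

*Moreover, $\sum_{k\in\mathcal K}\epsilon_k=\infty$ for every nonincreasing sequence $\epsilon_k\ge0$ with $\sum\epsilon_k=\infty$.*

*Proof.* Every direction used in the line search satisfies $g_k^Td_k\le-c\|d_k\|^2$. So $\|d_k\|\le C\|g_k\|$ for these directions, and $\lambda_k\ge c$ by Lemma 3.2(ii). For $k\in\mathcal K$ the unit step violates (3.4), and hence

$$\eta_kh_k<\frac{\psi(z^k+d_k)-\psi(z^k)}{h_k}+\sigma\|d_k\|^2\le C\|d_k\|^2 .$$

This gives the lower bound.

Let $N_k=|\mathcal K\cap[0,k)|$. Since $|s_k|\ge2^{k-N_k}c_0^{N_k}|s_0|$ and $s_k$ is bounded, $N_k\ge ck-C$. Summation by parts gives the last assertion. $\square$

**Theorem 6.2.** *Fix $p,q\ge2$, either test, and any parameters of Algorithm 3.1 with $\eta_k$ and $\theta_k$ nonincreasing. There is a solvable NCP with a cubic map $F:\mathbb R^3\to\mathbb R^3$ for which the following hold.*

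(i) *If (1.3) fails, some run for $H_{p,q}$ is bounded and does not converge.*

(ii) *If $\sum\sqrt{\eta_k}=\infty$, some run with $r_k\equiv0$ converges and has $\sum\|\Delta_k\|=\infty$.*

*Proof.* On the open negative quadrant, $\phi_{p,q}(a,b)=\|(a,b)\|_p^q+|a+b|^q$ is positive, analytic and convex. Put $\varphi=\frac12\phi_{p,q}^2$. Choose $\ell>0$ with $\alpha\,\phi_{p,q}(-\ell,-\ell)^\beta>2$, and write $\nabla\varphi(-\ell,-\ell)=-(\omega,\omega)$, where $\omega>0$. For a constant $K>0$ to be chosen, define

$$F_1(x)=(x_1+\ell)^3-x_1-2\ell-\omega-K(x_3-1)^2,\qquad F_2=F_3=0 .$$

This NCP is solvable, because $F_1(x_1,0,0)\to\infty$ as $x_1\to\infty$.

**Part 1: an invariant set.** We work on the set where $y_2=y_3=0$ and $x_2,x_3>0$. There

$$\psi=\tfrac12R^2+\varphi(x_1,y_1),\qquad R=F_1(x)-y_1,$$

so $\psi$ depends only on $u=(x_1,y_1,x_3)$. The point $u^*=(-\ell,-\ell,1)$ is stationary, with $R=-\omega$. The Hessian form at $u^*$, in a direction $(a,b,s)$, is

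$$(a+b)^2+\nabla^2\varphi[(a,b),(a,b)]+2K\omega s^2 .$$

It is positive definite, since $\nabla^2\varphi$ is positive semidefinite and is positive on $(1,-1)$. The values $h^*$ and $\mu^*>2$ of $\|H\|$ and $\alpha\|H\|^\beta$ at $u^*$ do not depend on $K$.

For $a>0$ we have $\phi_{p,q}(a,0)=\partial_a\phi_{p,q}(a,0)=0$. Hence $A$ is block diagonal with respect to $u$, $x_2$ and $(y_2,y_3)$, and its $x_2$-entry is $\mu$. The exact direction $\hat d=-A^{-1}g$ has only $u$-components. Let $\mathbf e$ be the unit vector in the $x_2$-direction. We take $r_k=0$ for (ii), and for (i) we take

$$r_k=\pm\min\{\rho\|g_k\|,\ \theta_k\psi(z^k),\ \mu_k\|\hat d_k\|\}\,\mathbf e .$$

Then $d_k=\hat d_k+r_k/\mu_k$. Near $u^*$ we have $\|d_k\|^2\le2\|\hat d_k\|^2\le-g_k^Td_k$, so both versions of (3.3) hold.

Start with $x_2=2$. In (i), use the plus sign until $x_2>3$, then the minus sign until $x_2<2$, and repeat. Near $u^*$ the steps are shorter than one, so $x_2$ stays in $[1,4]$.

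**Part 2: instability.** Put $s=x_3-1$. The $x_3$-row of $A\hat d=-g$ reads

$$-2Ks\,(R+\nabla R^T\hat d)+\mu\hat d_{x_3}=0 .$$

Therefore

$$s_{k+1}=s_k\big(1-\lambda_k(\Lambda+O(\|u^k-u^*\|))\big),\qquad\Lambda=2K\omega/\mu^*.$$

Choose $K$ so that $\Lambda>3$ and $\Lambda\notin\{\delta^{-l}:l\ge0\}$. Then $\inf_l|1-\delta^l\Lambda|>0$, and both inequalities for $s_k$ in Lemma 6.1 hold near $u^*$. If $s_0\ne0$, then $s_k\ne0$ and $g_k\ne0$ while the iterates remain near $u^*$.

**Part 3: trapping.** Take $\varepsilon>0$ so small that the preceding statements hold for $\|u-u^*\|\le\varepsilon$, and that $h^*<\|H\|<h^*/\tau$ there for $u\ne u^*$. Since $\|\hat d\|\le C\|u-u^*\|$, there is $\varepsilon'\in(0,\varepsilon)$ such that all trial points from the $\varepsilon'$-ball lie in the $\varepsilon$-ball. In particular, (3.2) fails on the $\varepsilon'$-ball.

Let $h'>h^*$ be the minimum of $\|H\|$ on $\varepsilon'\le\|u-u^*\|\le\varepsilon$. Choose $k_0$ with $h^*\prod_{k\ge k_0}(1+\eta_k)<h'$. Take $u^0$ with $s_0\ne0$ so close to $u^*$ that $u^0,\dots,u^{k_0}$ lie in the $\varepsilon'$-ball and $\tilde h_{k_0}<h'$. Since $\tilde h_k$ is nonincreasing, the iterates never leave this ball.

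Lemma 6.1 now applies. In (i), $x_2$ moves by at least $c\min\{\sqrt{\eta_k},\theta_k\}$ at each $k\in\mathcal K$. These numbers have infinite sum, so $x_2$ crosses $[2,3]$ infinitely often.

In (ii), the lemma gives $\sum\|\Delta_k\|=\infty$. The run converges, since $x_2$ is constant and $\|u^k-u^*\|\le C\|g_k\|\le C\|\Delta_k\|\to0$. $\square$

**Proposition 6.3.** *Let $p,q\ge2$, $\beta=2$ and $\sum\theta_k=\infty$. For the NCP with $F\equiv(1,0)$, some run is bounded and does not converge.*

*Proof.* Consider points $x=(0,x_2)$, $y=(1-s,0)$ with $x_2>0$ and small $s>0$. There $H_{p,q}=(s,0,0,0)$, $\|g\|=s$, $\mu=\alpha s^2$, and $A$ is diagonal. With $\mathbf e$ as above, the choice $r_k=\pm\min\{\theta_k/2,\alpha\}s^2\mathbf e$ satisfies (3.1). The full step replaces $s$ by $s\mu/(1+\mu)>0$, so (3.2) holds. It changes $x_2$ by $\pm\min\{\theta_k/(2\alpha),1\}$. Choosing the signs as in Theorem 6.2 gives the required run. $\square$

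**Theorem 6.4.** *Let $q\ge3$ and $p\in\{2\}\cup[3,\infty)$. Fix the parameters of Algorithm 3.1, with the scaled test and with $\eta_k$ and $\theta_k$ nonincreasing. The following are equivalent.*

(a) *For every $n$ and every real analytic $F:\mathbb R^n\to\mathbb R^n$, every run for $H_{p,q}$ that has an accumulation point converges.*

(b) *Either $\beta<2$ and $\sum\min\{\sqrt{\eta_k},\theta_k\}<\infty$, or $\beta=2$ and $\sum\theta_k<\infty$.*

*Proof.* Proposition 2.1 and Theorems 5.1(ii) and 5.3 show that (b) implies (a). Theorem 6.2(i) and Proposition 6.3 give the converse. $\square$

For example, let $\beta<2$, $\eta_k=(k+1)^{-a}$ with $a>1$, and $\theta_k=(k+1)^{-b}$ with $b\ge0$. Then (a) holds exactly when $a>2$ or $b>1$.

With the fixed test, accurate solves do not suffice for general systems.

**Theorem 6.5.** *Fix the parameters of Algorithm 3.1, with the fixed test, $\beta<2$ and $\eta_k$ nonincreasing. Every run with an accumulation point converges, for every tame $H$, if and only if $\sum\sqrt{\eta_k}<\infty$. If this series diverges, there are a polynomial map $H:\mathbb R^2\to\mathbb R^2$ and a run with $r_k\equiv0$ whose accumulation points form a circle.*

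*Proof.* Sufficiency follows from Theorems 5.1(i) and 5.3. Suppose that $\sum\sqrt{\eta_k}=\infty$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $H(z)=zS(|z|^2)$ for a complex quadratic polynomial $S$. Near a radius $\varrho_0>0$, write $\varrho S(\varrho^2)=R(\varrho)e^{i\Omega(\varrho)}$. By choosing $S$, we can prescribe $R>0$, $\Omega$ and their first two derivatives at $\varrho_0$.

Put $a=R\Omega'$, $b=R/\varrho$ and $\mu=\alpha R^\beta$. In orthonormal polar frames, the Jacobian, the gradient and the exact LM direction are

$$J=\begin{pmatrix}R'&0\\a&b\end{pmatrix},\qquad g=(RR',0),\qquad d=-\frac{RR'}{\det A}\,(b^2+\mu,\,-ab),$$

where $\det A=(R'^2+\mu)(b^2+\mu)+a^2\mu$. For $g\ne0$, the fixed test is therefore

$$\Theta(\varrho):=\frac{(b^2+\mu)\det A}{(b^2+\mu)^2+a^2b^2}\ge\gamma .$$

Choose $R(\varrho_0)$ and $\varrho_0$ so that $\mu=\gamma/2$ and $b^2=\mu/2$ at $\varrho_0$. Set $R'(\varrho_0)=0$ and $R''(\varrho_0)=K>0$. Then

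$$\Theta(\varrho_0)=\mu\,\frac{9\mu+6a^2}{9\mu+2a^2}.$$

Choose $\Omega'(\varrho_0)$ so that $a=3b$, which gives $\Theta(\varrho_0)=\gamma$. The last expression has positive derivative in $a$, so a large value of $\Omega''(\varrho_0)$ makes $\Theta'(\varrho_0)>0$.

Put $s=|z|-\varrho_0$. Near the circle $s=0$, the test (3.2) fails. The method takes an LM step when $s>0$ and a gradient step when $s<0$. According to the sign of $s_k$,

$$s_{k+1}=s_k\big(1-\lambda_k(\Lambda_\pm+O(|s_k|))\big),\qquad\Lambda_+=\frac{R(\varrho_0)K}{2\gamma},\quad\Lambda_-=R(\varrho_0)K .$$

Choose $K$ so that both $\Lambda_\pm$ exceed $3$ and avoid $\{\delta^{-l}:l\ge0\}$.

The trapping argument in Part 3 of the proof of Theorem 6.2 applies with $|s|$ in place of $\|u-u^*\|$. So a run with small $s_0\ne0$ stays in a thin annulus. There $\|\Delta_k\|$ is comparable to $|s_k|$. Lemma 3.2 gives $s_k\to0$, and Lemma 6.1 gives $\sum|s_k|=\infty$.

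Let $s^+$ and $s^-$ be the positive and negative parts of $s$. Since $\inf\lambda_k>0$, the recursion gives

$$s_{k+1}^-\le(1-c)s_k^-+Cs_k^+ .$$

Hence $\sum s_k^+=\infty$. Each LM step increases $\arg z$ by at least $cs_k^+$, while gradient steps are radial. The iterates therefore wind around the origin infinitely often, with steps tending to zero. Their accumulation set is the circle $|z|=\varrho_0$. $\square$

## 7. Conclusions

For nonincreasing tolerances, $\beta<2$, $q\ge3$, $p\in\{2\}\cup[3,\infty)$ and the scaled test, condition (1.3) characterizes whole-sequence convergence on analytic complementarity problems. The line search can sustain an oscillation of size $\sqrt{\eta_k}$. Exact steps in one Lipschitz metric turn this oscillation into a summable drift. Errors in the linear solves, or switching between two metrics, can turn it into a drift that is not summable. At solutions, for $\beta<2$ and $p,q\ge2$, the original method needs no extra condition.

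We have not determined whether monotonicity of the tolerances can be dropped from Theorem 5.1(ii). For $p=q=2$, that result covers accumulation points with $x_i+y_i\ne0$ for all $i$, and the remaining points are open. Finally, the planar map in Theorem 6.5 is not of the form (1.2), and we do not know whether the fixed test can fail with exact solves on a system of that form.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. **16** (2005), 531–547.

[2] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, *Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity*, Adv. Comput. Math. **45** (2019), 2771–2806.

[3] S. Arora, Z. Li and A. Panigrahi, *Understanding gradient descent on the edge of stability in deep learning*, in: International Conference on Machine Learning, 2022.

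[4] H. Attouch, J. Bolte and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods*, Math. Program. **137** (2013), 91–129.

[5] J. Bolte, A. Daniilidis and A. Lewis, *Tame functions are semismooth*, Math. Program. **117** (2009), 5–19.

[6] A. Damian, E. Nichani and J. D. Lee, *Self-stabilization: the implicit bias of gradient descent at the edge of stability*, in: International Conference on Learning Representations, 2023.

[7] H. Dan, N. Yamashita and M. Fukushima, *Convergence properties of the inexact Levenberg-Marquardt method under local error bound conditions*, Optim. Methods Softw. **17** (2002), 605–626.

[8] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[9] P. Frankel, G. Garrigos and J. Peypouquet, *Splitting methods with variable metric for Kurdyka-Łojasiewicz functions and general convergence rates*, J. Optim. Theory Appl. **165** (2015), 874–900.

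[10] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier **48** (1998), 769–783.

[11] L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures*, arXiv:2511.06868.

[12] D. H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw. **13** (2000), 181–201.

[13] C. Miller, *Expansions of the real field with power functions*, Ann. Pure Appl. Logic **68** (1994), 79–94.

[14] Y. Qian, T. Tao, S. Pan and H. Qi, *GLL-type nonmonotone descent methods revisited under Kurdyka-Łojasiewicz property*, arXiv:2504.11385.

[15] J. Qiu, B. Ma, X. Li and A. Milzarek, *A KL-based analysis framework with applications to non-descent optimization methods*, arXiv:2406.02273.

[16] E. W. Sachs and S. M. Sachs, *Nonmonotone line searches for optimization algorithms*, Control Cybernet. **40** (2011), 1059–1075.

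[17] T. Sun, H. Jiang, L. Cheng and W. Zhu, *A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations*, arXiv:1709.04072.

[18] J. Tang, J. Zhou, J. H. Alcantara and J.-S. Chen, *A family of smooth NCP functions and an inexact Levenberg-Marquardt method for nonlinear complementarity problems*, J. Nonlinear Convex Anal. **24** (2023), 2361–2385.
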